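\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\KL}{\mathrm{KL}}

\title{The speed of convergence of block-independent approximations
to the rate-distortion function of a Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite Markov chain with a unique stationary distribution, the normalized rate-distortion function of the block-independent approximation of length $T$ is shown to lie within $O(1/T)$ of its limit, uniformly in the initial distribution and the distortion level. The main result is a converse for stationary chains with positive transition probabilities: at a fixed slope, the excess cost of a block of any length is at most a constant times the square root of the excess cost of a block of any other length. For such chains and Hamming distortion, at every positive distortion level with positive rate, the error is then either zero for all $T$ or of exact order $1/T$. Examples with other distortion measures show that the square root is optimal, that positivity cannot be dropped, and that $T$ times the error need not converge.
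\end{abstract}

\section{Introduction}

Take the first $T$ letters of a finite Markov chain and form a new source from independent copies of this block. Agarwal \cite{Agarwal} proved that, for an irreducible, aperiodic chain, the normalized rate-distortion function of this source converges to the rate-distortion function of the chain, whatever the initial distribution. That theorem gives no speed of convergence. For a stationary start, the bound of Wyner and Ziv \cite{WZ} places the error between $0$ and $I(X_1;X_2)/T$. The upper end is attained in Gray's low-distortion range, where the Shannon lower bound is tight \cite{Gray71}. Beyond that range the rate-distortion function is in general unknown, and we know of no earlier result which determines the order of the error at all distortion levels.

In this paper, the $O(1/T)$ bound is first extended to every initial distribution of every finite chain with a unique stationary distribution. The main work is the matching lower bound, for chains with positive transition probabilities started at or near the stationary distribution, at positive distortion levels with positive rate. Under a non-degeneracy condition which Hamming distortion always satisfies, the error is at least $c/T$ for every $T$, unless the single-letter rate-distortion function is already exact. For a class which includes all positive two-state chains with memory, the lower bound holds for every distortion measure, with no such condition or exception. Finally, we give a positive chain and a distortion measure, satisfying all the assumptions of \cite{Agarwal}, for which $T$ times the error oscillates at some distortion level. Thus the two-sided bounds cannot in general be replaced by an asymptotic formula $c/T+o(1/T)$.

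Background is in the books \cite{Gallager,Berger}, and coding theorems for asymptotically mean stationary sources are in \cite{GS}. Computable bounds for the binary Markov source were obtained by Berger \cite{Berger77} and by Jalali and Weissman \cite{JW}. The closest recent work is by Krishnamachari \cite{Kri}, who studies the same approximations for binary chains, solves several short blocks exactly, and analyzes the variance of the tilted information. Our starting point is the Kuhn--Tucker condition for the optimal reproduction distribution, read as an exponential moment bound. This reading comes from log-optimal investment \cite{BC} and was used in lossy compression by Kontoyiannis \cite{Kon}. The treatment of the initial distribution uses shift-coupling \cite{AT}.

\section{Notation and definitions}

The source alphabet $\X$ and the reproduction alphabet $\Y$ are finite. The distortion measure $d:\X\times\Y\to[0,\infty)$ is extended additively to blocks and satisfies $\min_y d(x,y)=0$ for every $x$. This is weaker than the assumption of \cite{Agarwal}, which is
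\begin{equation}\label{diag}
\X=\Y,\qquad d(x,y)=0\iff x=y.
\end{equation}
Duplicate reproduction letters are deleted, so the functions $d(\cdot,y)$, $y\in\Y$, are distinct. Logarithms are natural, $\KL$ is relative entropy, and $\|\mu-\mu'\|\in[0,1]$ is total variation distance.

Let $X_1,X_2,\ldots$ be a Markov chain with initial distribution $\mu$ and transition matrix $P=(p_{xx'})$. Throughout, $P$ has a unique stationary distribution $\pi$; periodicity and transient states are allowed. Some state is then accessible from every state, so
\[
t_P=\min_z\max_x E[\text{number of steps needed to reach $z$ from $x$}]<\infty .
\]
The chain is called \emph{positive} if all $p_{xx'}>0$. In that case, fix $\gamma\in(0,1/2]$ with
\begin{equation}\label{gamma}
\gamma\le \frac{p_{xx'}}{\pi(x')}\le\frac1\gamma\qquad\text{for all }x,x'.
\end{equation}

The block-independent approximation of length $T$ is the i.i.d.\ source whose letters are copies of $X^T=(X_1,\ldots,X_T)$. By Shannon's theorem, its rate-distortion function is
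\[
R_{T,\mu}(\Delta)=\min\{I(X^T;Y^T):Ed(X^T,Y^T)\le\Delta\}.
\]
The subscript $\mu$ is omitted when $\mu=\pi$. By subadditivity,
\[
R(D)=\lim_{T\to\infty}\frac1TR_T(TD)=\inf_T\frac1TR_T(TD)
\]
exists. It is convex and non-increasing. In the setting of \cite{Agarwal}, it is the operational rate-distortion function of the chain for every $\mu$. Define
\[
e_{T,\mu}(D)=R_{T,\mu}(TD)-TR(D),\qquad e_T(D)=e_{T,\pi}(D)\ge0 .
\]
The error of the approximation is $e_{T,\mu}(D)/T$.

For $\lambda\ge0$, the corresponding fixed-slope quantities are
\[
F_T(\lambda)=\min_{\Delta\ge0}\{R_T(\Delta)+\lambda\Delta\},\qquad
F(\lambda)=\inf_T\frac{F_T(\lambda)}T=\inf_{D\ge0}\{R(D)+\lambda D\},
\]
and the \emph{excess cost} of a block is
\[
a_T(\lambda)=F_T(\lambda)-TF(\lambda)\ge0 .
\]
Call $\lambda$ a \emph{slope at $D$} if $F(\lambda)=R(D)+\lambda D$. By convexity, every $D>0$ has a slope. Since $F(0)=0$, a slope at $D$ is positive whenever $R(D)>0$.

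\subsection{Discussion}

In this notation, the convergence theorem of \cite{Agarwal} says that $e_{T,\mu}(D)=o(T)$. The number $a_T(\lambda)$ is the price paid per boundary when a long stationary path is cut into blocks of length $T$ which are coded separately. A long block leaves much freedom to adapt the test channel near its ends, so this price might conceivably tend to zero. The lower bounds below exclude this. If $\lambda$ is a slope at $D$, then $a_1(\lambda)$ is the smallest vertical distance from the corresponding supporting line of $R$ to the graph of the single-letter function $R_1$.

\section{The theorems}

Put $\Psi(m)=(1+m)\log(1+m)-m\log m+m\log(3|\X|)$ for $m\ge0$. This function is continuous and increasing, with $\Psi(0)=0$ and $\Psi(m)\le\log2+m\log(6|\X|)$.

\begin{thm}\label{upper}
For all $T\ge1$, $D\ge0$ and initial distributions $\mu,\mu'$,
\begin{align}
|e_{T,\mu}(D)-e_{T,\mu'}(D)|&\le\Psi(2t_P\|\mu-\mu'\|),\label{cont}\\
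\Big|\frac1TR_{T,\mu}(TD)-R(D)\Big|&\le\frac{(2t_P+1)\log(6|\X|)}T.\label{unif}
\end{align}
\end{thm}

The proof is in Appendix \ref{appA}. The next theorem is the main one.

\begin{thm}\label{main}
Let the chain be positive and put $C=9/\gamma^2$. For every distortion measure, every $\lambda\ge0$ and all $S,T\ge1$,
\begin{equation}\label{harnack}
a_S(\lambda)\le C\sqrt{a_T(\lambda)} .
\end{equation}
If $D>0$ and $\lambda$ is a slope at $D$, then for every $T\ge1$,
\begin{equation}\label{twosided}
\frac{a_1(\lambda)^2}{C^2\,T}\le\frac1TR_T(TD)-R(D)\le\frac{C\sqrt{R_1(D)-R(D)}}T .
\end{equation}
\end{thm}

Section \ref{secmain} contains the proof. Unlike the Wyner--Ziv bound, the upper bound in \eqref{twosided} tends to zero with $R_1(D)$.

\begin{thm}\label{dich}
Let the chain be positive, let $D>0$ and $R(D)>0$, and let $\lambda$ be a slope at $D$. Assume at least one of the following.
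\begin{enumerate}
\item[(a)] $\lambda$ is a slope at no other distortion level.
\item[(b)] All single-letter test channels attaining $F_1(\lambda)$ have the same output distribution.
\end{enumerate}
Then exactly one of the following holds.
\begin{enumerate}
\item[(i)] $R_T(TD)=TR(D)$ for every $T\ge1$.
\item[(ii)] There are $c,c'>0$ such that, for every $T\ge1$ and every $\mu$ in a fixed neighbourhood of $\pi$,
\[
\frac cT\le\frac1TR_{T,\mu}(TD)-R(D)\le\frac{c'}T .
\]
\end{enumerate}
Condition (b) holds for every $\lambda>0$ under Hamming distortion, and for all but finitely many $\lambda$ under \eqref{diag}.
\end{thm}

\begin{thm}\label{cov}
Let the chain be positive, and suppose that in the stationary chain $\mathrm{Cov}(f(X_1),f(X_2))\ne0$ for every non-constant $f:\X\to\mathbb R$. Then (ii) holds for every distortion measure and every $D>0$ with $R(D)>0$.
\end{thm}

These two theorems are proved in Section \ref{secdich}. The covariance condition holds for every positive two-state chain which is not i.i.d., since the covariance is then $(1-p_{01}-p_{10})\mathrm{Var}f(X_1)$. It also holds if $\alpha=\min_xp_{xx}>1/2$: writing $P=\alpha I+(1-\alpha)P'$ shows that the covariance is at least $(2\alpha-1)\mathrm{Var}f(X_1)$.

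\begin{thm}\label{sharp}
\leavevmode
\begin{enumerate}
\item For a certain positive four-state chain and distortion measure, no bound $a_1(\lambda)\le C'a_2(\lambda)^\alpha$ with $\alpha>1/2$ holds for all $\lambda$.
\item For a certain irreducible, aperiodic four-state chain and distortion measure, \eqref{harnack} fails for every constant $C$, and the conclusion of Theorem \ref{dich} fails although (a) holds.
\item There are a positive chain on $36$ states, a distortion measure satisfying \eqref{diag}, a level $D_0>0$ and a constant $c_1$ such that
\[
e_T(D_0)=c_1-\tfrac12\log\tfrac{66}{65}\cdot\mathbf 1\{T\text{ odd}\}+O(1/T).
\]
\end{enumerate}
\end{thm}

The examples are constructed in Appendix \ref{appB}.

\section{Further notation}\label{secnot}

In Sections \ref{secnot}--\ref{secdich} the chain is stationary. Fix $\lambda$ and suppress it from the notation. Put $K(x,y)=e^{-\lambda d(x,y)}$, for letters and for blocks. For a distribution $Q$ on $\Y^n$, write
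\[
KQ(x)=\sum_yK(x,y)Q(y),\qquad W_Q(y|x)=\frac{K(x,y)Q(y)}{KQ(x)}.
\]
A function of the form $-\log KQ$ will be called \emph{admissible}.

We recall some standard facts; see \cite[Chapter 2]{Berger}. For a random block $U$, let $\mathcal F(U)$ be the minimum of $I(U;V)+\lambda Ed(U,V)$ over test channels, so that $\mathcal F(X^n)=F_n$. For a channel $W$ with output law $P_V$, substitution gives
\begin{equation}\label{identity}
I(U;V)+\lambda Ed(U,V)+\KL(P_V\|Q)
=E[-\log KQ(U)]+E\,\KL\big(W(\cdot|U)\|W_Q(\cdot|U)\big).
\end{equation}
Hence $\mathcal F(U)=\min_QE[-\log KQ(U)]$. The optimal channels are the $W_Q$ with $Q$ a minimizer, and such a channel has output law $Q$. By convexity, $Q$ is a minimizer if and only if
\begin{equation}\label{KT}
E\frac{K(U,y)}{KQ(U)}\le1\qquad\text{for every }y.
\end{equation}
Equality then holds on the support of $Q$.

For two jointly distributed blocks,
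\begin{equation}\label{add}
\mathcal F(U)+\mathcal F(U')-I(U;U')\le\mathcal F(U,U')\le\mathcal F(U)+\mathcal F(U').
\end{equation}
The upper bound comes from using two channels independently. The lower bound comes from $I(U,U';V,V')\ge I(U;V)+I(U';V')-I(U;U')$. So $F_n$ is subadditive and $F_n-I(X_1;X_2)$ is superadditive, and Fekete's lemma gives
\begin{equation}\label{sub}
a_{m+n}\le a_m+a_n,\qquad 0\le a_n\le I(X_1;X_2).
\end{equation}
Since $R_T$ is continuous, convex and non-increasing, $R_T(\Delta)=\sup_{\lambda\ge0}\{F_T(\lambda)-\lambda\Delta\}$. Therefore
\begin{equation}\label{legendre}
e_T(D)=\sup_{\lambda\ge0}\{a_T(\lambda)-TB_D(\lambda)\},\qquad
B_D(\lambda)=R(D)+\lambda D-F(\lambda)\ge0 .
\end{equation}
In particular, $e_T\le Te_1$, and $e_T\le I(X_1;X_2)$, which is the Wyner--Ziv bound.

For an integer interval $I=(u,v]$, let $j_I=-\log KQ(X_{u+1},\ldots,X_v)$, where $Q$ is a minimizer for this block. Thus $Ej_I=F_{v-u}$. The sum of the $j_I$ over a partition of $(0,N]$ into intervals is admissible, because it corresponds to a product distribution.

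Now let the chain be positive and define
\[
h_t=\frac{\pi(X_{t+1})}{p_{X_tX_{t+1}}}-1 .
\]
Three properties of these variables will be used.
\begin{enumerate}
\item[(H1)] $\gamma\le1+h_t\le1/\gamma$.
\item[(H2)] Under the probability measure with density $1+h_t$, the sequences $(X_i)_{i\le t}$ and $(X_i)_{i>t}$ are independent and each keeps its law.
\item[(H3)] If $\bar h$ is the average of $h_t$ over $k$ distinct times, then $E\bar h^2\le\omega_k$, where $\omega_k=1/(\gamma k)$.
\end{enumerate}
The first two follow from \eqref{gamma} and the product formula for a path probability. By (H2), $E[h_tf]=0$ whenever $f$ depends only on letters up to time $t$, or only on letters after time $t$. So the $h_t$ are orthogonal. Also $Eh_t^2\le E(1+h_t)^2\le1/\gamma$, and (H3) follows.

For $I=(u,v]$ we obtain
\begin{equation}\label{cut}
\begin{aligned}
E[h_tj_I]&=0&&\text{if }t\le u\text{ or }t\ge v,\\
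E[h_tj_I]&\ge a_{t-u}+a_{v-t}-a_{v-u}&&\text{if }u<t<v.
\end{aligned}
\end{equation}
For the second line, note that under the density $1+h_t$ the block consists of two independent pieces. Since $j_I$ is admissible, \eqref{add} gives $E[(1+h_t)j_I]\ge F_{t-u}+F_{v-t}$.

\section{Proof of Theorem \ref{main}}\label{secmain}

The density $1+\theta h_t$ moves from the original chain at $\theta=0$ to the chain cut at time $t$ at $\theta=1$. Positivity allows $\theta$ to go slightly beyond both ends, and this is what drives the proof. Choosing the time at random among $k$ candidates makes the change of measure small.

\begin{lemma}\label{key}
Let $j=j_{(0,N]}$, let $J$ be an admissible function of $X^N$, and let $\bar h$ be the average of $h_t$ over $k$ distinct times. For $-\gamma\le\theta\le1+\gamma$,
\[
\theta E[\bar h(j-J)]\le EJ-F_N+\theta^2\omega_k .
\]
\end{lemma}

\begin{proof}
By (H1), $\rho=1+\theta\bar h\ge\gamma^2$, and $E\rho=1$. Averaging \eqref{KT} over the distribution which defines $J$ gives $Ee^{j-J}\le1$. By Jensen's inequality under the density $\rho$,
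\[
E[\rho(j-J)]\le E[\rho\log\rho]+\log Ee^{j-J}\le E[\rho(\rho-1)]=\theta^2E\bar h^2 .
\]
Now use (H3) and $Ej=F_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $T,k\ge1$, and put $a^*=\sup_Sa_S$, which is finite by \eqref{sub}. We will show that
\begin{equation}\label{general}
a^*\le3\eta,\qquad\text{where }\eta=\frac{ka_T}{\gamma^2}+\frac{\omega_k}\gamma .
\end{equation}
There are three steps:
\begin{enumerate}
\item Bound $a_S$ for $S\le kT$ by comparing two staggered partitions.
\item Bound $a_S$ for $S>kT$ by a fraction of $a^*$ plus a small term.
\item Choose $k$, and pass from fixed slope to fixed distortion.
\end{enumerate}

\emph{Step 1.} Let $1\le s<T$ and $G=a_s+a_{T-s}-a_T$. Take $N=kT$, and let $\bar h$ be the average over the times $t_i=s+iT$, $0\le i<k$. Let $J$ be the sum of the $j_I$ over the $k$ intervals $(iT,(i+1)T]$. Let $J'$ be the corresponding sum for the partition of $(0,N]$ whose cut points are the $t_i$. The latter partition has $k-1$ intervals of length $T$, one of length $s$ and one of length $T-s$. Since $a_N\ge0$,
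\[
EJ-F_N\le ka_T,\qquad EJ'-F_N\le ka_T+G .
\]
By \eqref{cut}, $E[\bar hJ]\ge G$ and $E[\bar hJ']=0$. Apply Lemma \ref{key} to $J$ with $\theta=-\gamma$, and to $J'$ with $\theta=1+\gamma$:
\[
E[\bar h(J-j)]\le\frac{ka_T}\gamma+\gamma\omega_k,\qquad
E[\bar h(j-J')]\le\frac{ka_T+G}{1+\gamma}+(1+\gamma)\omega_k .
\]
The left sides add up to at least $G$, while the coefficient of $G$ on the right is less than one. Solving for $G$ and using $\gamma\le1/2$ gives
\[
G\le\frac{1+2\gamma}{\gamma^2}ka_T+\frac{(1+\gamma)(1+2\gamma)}\gamma\omega_k
\le\frac{2ka_T}{\gamma^2}+\frac{3\omega_k}\gamma .
\]
If $S=lT+s$ with $0\le l<k$, then \eqref{sub} and $a_s\le a_T+G$ yield $a_S\le ka_T+G\le3\eta$. If $S=lT$ with $l\le k$, then $a_S\le ka_T$. Hence
\begin{equation}\label{short}
a_S\le3\eta\qquad\text{for all }S\le kT .
\end{equation}

\emph{Step 2.} Let $S=m+kT$ with $m\ge1$. Take $N=2m+kT$, and let $\bar h$ be the average over $t_i=m+iT$, $0\le i<k$. Let $J$ be the sum of the $j_I$ over consecutive intervals of lengths $m,T,\ldots,T,m$. Then
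\[
EJ-F_N=2a_m+ka_T-a_N,\qquad E[\bar hJ]=0 .
\]
By \eqref{sub}, $a_S\le a_{t_i}+(k-i)a_T$ and $a_S\le a_{N-t_i}+ia_T$. So \eqref{cut} gives
\[
E[\bar hj]\ge2a_S-ka_T-a_N .
\]
Lemma \ref{key} with $\theta=1+\gamma$ now implies
\begin{align*}
2(1+\gamma)a_S&\le2a_m+\gamma a_N+(2+\gamma)ka_T+(1+\gamma)^2\omega_k\\
&\le(2+\gamma)a^*+3(ka_T+\omega_k).
\end{align*}
Suppose that $a^*>3\eta$. By \eqref{short}, $a^*=\sup_{S>kT}a_S$. Taking this supremum in the last display gives $\gamma a^*\le3(ka_T+\omega_k)\le3\gamma\eta$, a contradiction. This proves \eqref{general}.

\emph{Step 3.} With $\omega_k=1/(\gamma k)$, inequality \eqref{general} reads $a^*\le3\gamma^{-2}(ka_T+1/k)$. If $a_T=0$, let $k\to\infty$. If $0<a_T\le1$, take $k=\lceil a_T^{-1/2}\rceil$, for which $ka_T+1/k\le3\sqrt{a_T}$. If $a_T>1$, use $a^*\le I(X_1;X_2)\le\log(1/\gamma)$. In each case \eqref{harnack} follows.

If $\lambda$ is a slope at $D$, then $B_D(\lambda)=0$, so $e_T(D)\ge a_T(\lambda)\ge a_1(\lambda)^2/C^2$. This is the lower bound in \eqref{twosided}.

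For the upper bound, put $\varphi(u)=\min(Tu,C\sqrt u)$. This function is increasing and $T$-Lipschitz on $[0,\infty)$. For every $\lambda\ge0$, \eqref{sub}, \eqref{harnack} and \eqref{legendre} give
\[
a_T(\lambda)\le\varphi(a_1(\lambda))\le\varphi\big(e_1(D)+B_D(\lambda)\big)\le\varphi(e_1(D))+TB_D(\lambda).
\]
By \eqref{legendre} again, $e_T(D)\le C\sqrt{e_1(D)}$.
\end{proof}

\section{Proofs of Theorems \ref{dich} and \ref{cov}}\label{secdich}

Let $Q_1$ be a minimizer for the single-letter problem. Put
\[
q_1=KQ_1,\qquad \phi(b)=E\frac{K(X_1,b)}{q_1(X_1)}\le1\quad(b\in\Y).
\]
Since $\pi>0$ and the logarithm is strictly concave, $q_1$ does not depend on the choice of $Q_1$. Condition (b) says that $Q_1$ itself is unique.

\begin{proof}[Proof of Theorem \ref{dich}]
Condition (b) holds whenever the single-letter matrix $K$ is invertible. For Hamming distortion this is so for every $\lambda>0$. Under \eqref{diag}, $\det K$ is a finite real linear combination of exponentials in $\lambda$ which tends to $1$ as $\lambda\to\infty$, so it has finitely many real zeros. This proves the last assertion.

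If $\inf_Te_T(D)>0$, then (ii) follows from Theorem \ref{upper}. Suppose that $\inf_Te_T(D)=0$. By Theorem \ref{main}, $a_1(\lambda)=0$. It suffices to prove $e_1(D)=0$, since $e_T\le Te_1$ then gives (i).

Assume (a). Choose $D'$ with $R_1(D')+\lambda D'=F_1=F$. Since $R\le R_1$, the number $\lambda$ is a slope at $D'$. Hence $D'=D$ and $e_1(D)=0$.

Assume (b). Let $D_1$ be the expected distortion of $W_{Q_1}$. We will show that $D=D_1$. This is enough, because then $R_1(D)\le F_1-\lambda D=R(D)$.

By \eqref{sub}, $F_n=nF_1$ for every $n$, so the product distribution $Q_1^n$ is a minimizer for $X^n$. Choose a sequence of block lengths $T$, repetitions allowed, along which $e_T(D)\to0$. All limits below are along this sequence and are uniform in the position $i\le T$. Write $X=X^T$. Let $W$ attain $R_T(TD)$, let $Q$ be its output law, and put
\[
r(x)=\frac{KQ(x)}{\prod_{t=1}^Tq_1(x_t)} .
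\]
Since $R_T(TD)+\lambda TD=F_T+e_T(D)$, identity \eqref{identity} gives
\begin{equation}\label{three}
e_T(D)=E[-\log r(X)]+E\,\KL\big(W(\cdot|X)\|W_Q(\cdot|X)\big)+\lambda\big(TD-E_Wd(X,Y)\big).
\end{equation}
All three terms are non-negative, so each tends to zero. By Pinsker's inequality, the joint laws of $(X,Y)$ under $W$ and under $W_Q$ approach each other in total variation. By \eqref{KT}, $Er\le1$, and therefore
\[
E(\sqrt r-1)^2\le2E(1-\sqrt r)\le E[-\log r]\to0 .
\]
Thus $r(X)\to1$ in probability.

Define uniformly bounded, non-negative random vectors $m_i$ on $\Y$ by
\[
m_i(b)=W_Q(Y_i=b\,|X)\,\frac{q_1(X_i)}{K(X_i,b)} .
\]
We claim that $m_i\to Q_1$ in probability. Let $\Pr^{(i)}$ be the law under which the letters before position $i$, the letter at $i$, and the letters after $i$ form three independent blocks with their original laws. By \eqref{gamma}, the ratio of $\Pr^{(i)}$ to the original law lies in $[\gamma^2,\gamma^{-2}]$.

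First, let $X^{i,u}$ be $X$ with its $i$th letter replaced by $u\in\X$. For $\epsilon>0$,
\begin{align*}
\Pr\big(|r(X^{i,u})-1|>\epsilon\big)
&\le\gamma^{-2}\,{\Pr}^{(i)}\big(|r(X)-1|>\epsilon\,\big|\,X_i=u\big)\\
&\le\frac{\Pr(|r(X)-1|>\epsilon)}{\gamma^4\pi(u)}\to0 .
\end{align*}
Consequently, in probability,
\begin{equation}\label{m1}
\sum_bK(u,b)m_i(b)=q_1(u)\frac{r(X^{i,u})}{r(X)}\to q_1(u).
\end{equation}

Second, $r\ge0$ and $r\to1$ in $\Pr^{(i)}$-probability. Applying \eqref{KT} to the blocks before and after $i$, we obtain
\[
1-o(1)\le E^{(i)}r(X)\le\sum_yQ(y)\phi(y_i).
\]
So $Q(Y_i=b)\to0$ whenever $\phi(b)<1$. The probability of $Y_i=b$ under $W_Q$ then tends to zero as well. Hence
\begin{equation}\label{m2}
m_i(b)\to0\text{ in probability whenever }\phi(b)<1 .
\end{equation}

Suppose that a vector $m\ge0$ satisfies $Km=q_1$ and vanishes where $\phi<1$. Then $\sum_bm(b)=\sum_bm(b)\phi(b)=1$. So $m$ is a single-letter minimizer, and $m=Q_1$ by (b). The claim now follows from \eqref{m1}, \eqref{m2} and compactness.

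By the claim and boundedness,
\[
E_{W_Q}d(X_i,Y_i)=E\sum_bm_i(b)\frac{K(X_i,b)}{q_1(X_i)}d(X_i,b)\to D_1 .
\]
The same limit holds under $W$, so $E_Wd(X,Y)/T\to D_1$. Since $\lambda>0$, the last term of \eqref{three} shows that $E_Wd(X,Y)/T\to D$. Thus $D=D_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cov}]
By Theorem \ref{upper}, it is enough to exclude $\inf_Te_T(D)=0$. Suppose that this holds, and let $\lambda>0$ be a slope at $D$. By Theorem \ref{main}, $a_1=0$, so $F_2=2F_1$.

Let $Q_1$ be any single-letter minimizer, and apply $W_{Q_1}$ independently to $X_1$ and $X_2$. Then
\[
I(X_1,X_2;Y_1,Y_2)=I(X_1;Y_1)+I(X_2;Y_2)-I(Y_1;Y_2),
\]
so $F_2\le2F_1-I(Y_1;Y_2)$. Hence $Y_1$ and $Y_2$ are independent. For $f=W_{Q_1}(b|\cdot)$ this gives $\mathrm{Cov}(f(X_1),f(X_2))=0$, so $f$ is constant. If $Q_1(b)>0$, it follows that $K(\cdot,b)/q_1$ is constant, and the constant is $\phi(b)=1$.

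The columns of $K$ are distinct, so only one letter $b$ satisfies $K(\cdot,b)=q_1$. Every minimizer is therefore the point mass at this letter, and (b) holds. Theorem \ref{dich} gives $R_1(D)=R(D)$. A channel attaining $R_1(D)$ then attains $F_1$, so its output is constant. Thus $R(D)=0$, a contradiction.
\end{proof}

\section{$\psi$-mixing and other mixing sources}

It is asked in \cite{Agarwal} whether the convergence theorem extends to non-stationary sources with a property of $\psi$-mixing type. Both of our arguments extend beyond Markov chains.

\begin{thm}\label{mix}
Let $X$ be a stationary source on $\X$, and define $R_T$, $R$, $e_T$, $F_T$ and slopes from $X$ as before.
\begin{enumerate}
\item Let $X'$ be any source on $\X$, with block rate-distortion functions $R'_T$. Let $\epsilon_n$ be the total variation distance between the laws of $(X'_t)_{t>n}$ and $(X_t)_{t>n}$. Then, for all $T$ and $\Delta\ge0$,
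\[
|R'_T(\Delta)-R_T(\Delta)|\le\Psi(\epsilon_0+\cdots+\epsilon_{T-1}).
\]
In particular, if $\epsilon_n\to0$, then $R'_T(TD)/T\to R(D)$.
\item Suppose that $X$ is mixing in the sense of ergodic theory, as every stationary $\psi$-mixing source is. Suppose also that all words have positive probability and that, for some $\gamma\in(0,1/2]$ and all words $u,v$,
\begin{equation}\label{quasi}
\gamma\le\frac{\Pr(uv)}{\Pr(u)\Pr(v)}\le\frac1\gamma .
\end{equation}
Let $D>0$ and $R(D)>0$, and let a slope at $D$ satisfy (a) or (b). Then either $e_T(D)=0$ for every $T$, or $0<\inf_Te_T(D)\le\sup_Te_T(D)\le\log(1/\gamma)$.
\end{enumerate}
\end{thm}

\begin{proof}
1. Goldstein's maximal coupling theorem \cite{Gold} provides a coupling of $X$ and $X'$ and a random time $\tau\le\infty$ such that $X_t=X'_t$ for $t>\tau$, and $\Pr(\tau>n)=\epsilon_n$ for every $n\ge0$. Apply Lemma \ref{coupling} of Appendix \ref{appA} with $\tau'=\tau$.

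2. By \eqref{quasi}, adjacent blocks have mutual information at most $\log(1/\gamma)$. So \eqref{sub} and the Wyner--Ziv bound hold with this number in place of $I(X_1;X_2)$.

Extend $X$ to a two-sided stationary process. Evaluate $\Pr(u)\Pr(v)/\Pr(uv)$ at $u=(X_{1-n},\ldots,X_0)$ and $v=(X_1,\ldots,X_n)$. This gives a martingale in $n$ with values in $[\gamma,1/\gamma]$. Call its limit $1+h_0$, and let $h_t$ be the shifts of $h_0$. These variables satisfy (H1) and (H2). Mixing gives $E[h_0h_l]\to0$, so (H3) holds with
\[
\omega_k=\frac2k\sum_{l=0}^{k-1}\sup_{l'\ge l}|E[h_0h_{l'}]|\longrightarrow0 .
\]
The proof of \eqref{general} applies unchanged with this $\omega_k$. If $\inf_Te_T(D)=0$, then $\inf_Ta_T(\lambda)=0$. Hence $a_1(\lambda)\le3\omega_k/\gamma$ for every $k$, so $a_1(\lambda)=0$. From that point on, the proof of Theorem \ref{dich} uses the Markov assumption only to compare $\Pr^{(i)}$ with the original law, and \eqref{quasi} gives the same comparison.
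\end{proof}

Part 1 applies, in particular, to the decomposition proposed in \cite{Agarwal}, in which the law of the letters after time $n$ is a mixture of a stationary law and a remainder whose weight tends to zero. That weight bounds $\epsilon_n$. The convergence alone can also be obtained from the continuity of rate-distortion functions in Ornstein's distance \cite{GNS}.

\section{Recapitulation and research directions}

The error of the block-independent approximation is $O(1/T)$ for every finite chain with a unique stationary distribution, from every initial distribution. For positive chains started near stationarity, under the hypotheses of Theorem \ref{dich}, this is the exact order unless $R_1(D)=R(D)$.

Two questions are left open. The oscillating example has a singular matrix $K$, and we do not know whether $e_T(D)$ must converge for a positive chain when $K$ is invertible, as it is under Hamming distortion. It would also be useful to describe the chains with forbidden transitions for which $\inf_Te_T(D)=0$.

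\appendix

\section{Proof of Theorem \ref{upper}}\label{appA}

\begin{lemma}\label{coupling}
Let two sources $X,X'$ on $\X$ be coupled with random times $\tau,\tau'\in\{0,1,\ldots,\infty\}$, so that $X_{\tau+i}=X'_{\tau'+i}$ for all $i\ge1$ whenever both times are finite. Put $M=\min\{T,\max(\tau,\tau')\}$. At every distortion level, the rate-distortion functions of $X^T$ and $X'^T$ differ by at most $\Psi(EM)$.
\end{lemma}

\begin{proof}
Generate $Y^T$ from $X^T$ by any test channel, using independent randomness. Set $Y'_{\tau'+i}=Y_{\tau+i}$ for $1\le i\le T-M$. At each of the other $M$ positions $t\le T$, let $Y'_t$ be a fixed zero-distortion reproduction of $X'_t$. Then $d(X'^T,Y'^T)\le d(X^T,Y^T)$.

Let $Z$ record $M$, the $M$ letters $X'_t$ just used, and, if $M<T$, the pair $(\tau,\tau')$. Given $M$, it has at most $(2M+1)|\X|^M\le(3|\X|)^M$ values. The geometric distribution maximizes entropy on the non-negative integers for a given mean, so $H(Z)\le\Psi(EM)$. Since $Y'^T$ is a function of $(Y^T,Z)$,
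\[
I(X'^T;Y'^T)\le I(X'^T;Y^T)+H(Z)\le I(X^T;Y^T)+\Psi(EM).
\]
Minimize over the channel, and then exchange the roles of the sources.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $z$ attain the minimum defining $t_P$. Couple initial states with laws $\mu$ and $\mu'$ so that they differ with probability $\|\mu-\mu'\|$. If they agree, use one path for both chains and set $\tau=\tau'=0$. Otherwise, run the chains independently until each first reaches $z$, after $\tau$ and $\tau'$ steps respectively, and continue both with the same fresh path from $z$. By the strong Markov property, both chains have the correct law. Moreover,
\[
EM\le E(\tau+\tau')\le2t_P\|\mu-\mu'\|,
\]
so Lemma \ref{coupling} gives \eqref{cont}. Taking $\mu'=\pi$ and using $0\le e_T(D)\le\log|\X|$, we get
\[
|e_{T,\mu}(D)|\le\log|\X|+\log2+2t_P\log(6|\X|),
\]
which implies \eqref{unif}.
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{appB}

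In each example, $(A_i,B_i)$, $i\ge0$, are independent copies of a pair $(A,B)$, and
\[
X_i=(B_{i-1},A_i).
\]
This is a stationary Markov chain. It is positive if $(A,B)$ has full support.

\begin{proof}[Proof of parts 1 and 2]
Let $A,B$ be uniform signs with $E[AB]=\varrho\in(0,1]$. A reproduction letter names one of the two coordinates of the source letter and guesses its sign. The distortion is $0$ for a correct guess and $1$ otherwise. Put $z=\tanh(\lambda/2)$. If the guess is $\sigma$ and the named coordinate is $\xi$, then $K=(1+z\sigma\xi)/(1+z)$. Write $\tilde F_T=F_T-T\log(1+z)$.

For a fixed reproduction word $y$, the expectation $(1+z)^TEK(X^T,y)$ factors over the pairs $(A_i,B_i)$. A pair with both members guessed contributes $1\pm\varrho z^2$, and any other pair contributes $1$. There are at most $\lfloor T/2\rfloor$ pairs of the first kind. By Jensen's inequality,
\[
\tilde F_T\ge-\lfloor T/2\rfloor\log(1+\varrho z^2).
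\]
Taking $Q$ uniform gives $\tilde F_1=0$. For $T=2$, let $Q$ use one uniform sign as the guess for both $A_1$ and $B_1$. This gives $\tilde F_2\le-L$, where $L=E\log(1+z^2AB)$. Therefore
\[
a_1\ge L/2,\qquad a_2\le\log(1+\varrho z^2)-L .
\]

Fix $\varrho<1$, so that the chain is positive, and let $z\to0$. Since $L=\varrho z^2+O(z^4)$, we have $a_1\ge\varrho z^2/2-O(z^4)$ and $a_2=O(z^4)$. This proves part 1.

For $\varrho=1$ the chain is irreducible and aperiodic, and $a_2(\lambda)=0<a_1(\lambda)$ for every $\lambda>0$. So \eqref{harnack} fails. Here $F(\lambda)=-\frac12\log\frac{1+e^{-2\lambda}}2$. Each $\lambda>0$ is thus a slope at exactly one level, $D=F'(\lambda)>0$, and $R(D)>0$ there by strict concavity of $F$. By \eqref{legendre}, $e_2(D)=0<e_1(D)$. This proves part 2.
\end{proof}

\begin{proof}[Proof of part 3]
Let $\mathbb V$ consist of the six unit vectors in the plane at angles $l\cdot60^\circ$. Call a vector even or odd according to the parity of $l$. The uniform distribution on either class has mean zero and covariance matrix $I/2$. Put
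\[
\kappa(u,v)=1+\tfrac12u\cdot v,\qquad w(u,u')=1+\tfrac18u\cdot u' .
\]
When $v$ is averaged over either class, the mean of $\kappa(u,v)$ is $1$, and the mean of $\kappa(u,v)\kappa(u',v)$ is $w(u,u')$. Give $(A,B)$ the positive, rotation-invariant law
\[
\Pr(A=u,B=u')=\frac1{36}\cdot\frac{32}{33}\,w(u,u')\kappa(u,u')\qquad(u,u'\in\mathbb V).
\]
Expanding the product shows that
\begin{equation}\label{bond}
\Gamma(v,v'):=E\frac{\kappa(A,v)\kappa(B,v')}{w(A,B)}=\frac{32+v\cdot v'}{33}.
\end{equation}
Let $\beta=66/65$. Then $\Gamma(v,v)=1$, and $\Gamma(v,v')\le1/\beta$ for $v\ne v'$.

Take $\X=\Y=\mathbb V^2$. Call $y=(v,v')$ \emph{marked} if $v$ is even and $v'$ is odd. For $x=(u,u')$, define
\[
\tilde K(x,y)=\kappa(u,v)\kappa(u',v')\beta^{\mathbf 1\{y\text{ marked}\}},\qquad
d(x,y)=\log\frac{\tilde K(x,x)}{\tilde K(x,y)} .
\]
For $y\ne x$ we have $\tilde K(x,y)\le\frac32\cdot\frac54\beta<\frac94\le\tilde K(x,x)$, so \eqref{diag} holds.

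We first solve the problem at $\lambda=1$. Let $V_0,\ldots,V_T$ be independent, with $V_i$ uniform on the class of the same parity as $i$. Let $Q$ be the law of the word with letters $Y_i=(V_{i-1},V_i)$. Exactly $\lceil T/2\rceil$ of these letters are marked, so
\[
KQ(X^T)=\beta^{\lceil T/2\rceil}\prod_{i=1}^{T-1}w(A_i,B_i)\Big/\prod_{i=1}^T\tilde K(X_i,X_i).
\]
Now let $y$ be any word, with letters $y_i=(v_i,v_i')$, of which $n$ are marked. By \eqref{bond},
\[
E\frac{K(X^T,y)}{KQ(X^T)}=\beta^{\,n-\lceil T/2\rceil}\prod_{i=1}^{T-1}\Gamma(v_i',v_{i+1}).
\]
The marked letters form at most $\lceil T/2\rceil$ runs, so at least $n-\lceil T/2\rceil$ adjacent pairs consist of two marked letters. Each such pair has $v_i'\ne v_{i+1}$. The expectation is therefore at most $1$, and $Q$ is optimal by \eqref{KT}. With $c_0=E\log\tilde K(X_1,X_1)$ and $c_1=E\log w(A,B)$, we obtain
\begin{equation}\label{exact}
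F_T(1)=Tc_0-(T-1)c_1-\lceil T/2\rceil\log\beta,\qquad
a_T(1)=c_1-\tfrac12\log\beta\cdot\mathbf 1\{T\text{ odd}\}.
\end{equation}

It remains to pass to a fixed distortion level. For $s$ near $1$, consider the channel $W_s(y|x)\propto Q(y)e^{-sd(x,y)}$. Under it the $V_i$ are conditionally independent given the source. For $0<i<T$, the conditional law of $V_i$ on its class is proportional to $[\kappa(A_i,v)\kappa(B_i,v)]^s$. At each end there is only one factor. For $0<i<T$, let
\[
\ell(s)=E_{W_s}\log[\kappa(A_i,V_i)\kappa(B_i,V_i)].
\]
By rotation invariance, this smooth function depends on neither $i$ nor $T$. Its derivative is the mean conditional variance of the logarithm, which is positive. Uniformly for $s$ near $1$,
\[
E_{W_s}d(X^T,Y^T)=TD(s)+O(1),\qquad D(s)=c_0-\tfrac12\log\beta-\ell(s).
\]
Put $D_0=D(1)$. Since $D(s)\ge0$ and $D'(1)<0$, we have $D_0>0$. For large $T$, the intermediate value theorem gives $s=1+O(1/T)$ at which the expected distortion is exactly $TD_0$. For this $s$, conditional independence gives
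\[
E\,\KL\big(W_s(\cdot|X^T)\|W_1(\cdot|X^T)\big)=O\big(T(s-1)^2\big)=O(1/T).
\]
As $W_1=W_Q$, identity \eqref{identity} and the definition of $F_T$ yield
\[
F_T(1)-TD_0\le R_T(TD_0)\le F_T(1)-TD_0+O(1/T).
\]
Dividing by $T$ shows that $R(D_0)=F(1)-D_0$. Hence $e_T(D_0)=a_T(1)+O(1/T)$, and \eqref{exact} completes the proof.
\end{proof}

\end{document}
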